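\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}\newcommand{\cU}{\mathcal U}\newcommand{\cW}{\mathcal W}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\eps}{\varepsilon}
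\newcommand{\cp}{\mathrm{c}}\newcommand{\re}{\mathrm{r}}\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Off-Dynamics Reinforcement Learning in Linear MDPs:\\
Robustness Is Sample Efficient Exactly on Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In off-dynamics reinforcement learning, a policy learned in a source domain must work in an unseen target domain. We consider the case where both are linear MDPs with the same known features and their transitions are within divergence $\rho$. Existing guarantees that do not depend on the number of states $S$ use the $d$-rectangular model, in which the linear structure is valid on a whole simplex. We prove that this restriction is necessary. For total variation, Kullback--Leibler and $\chi^2$ uncertainty, and for every compact convex feature domain, the sample complexity is bounded independently of $S$ if and only if the domain is a simplex. On every other domain it is $\Omega(S/\log S)$, even with horizon three, two actions, a fail state and full feature coverage. Under total variation we find the exact order: $\Theta(S)$ when the target is a single linear MDP, and $\Theta(S/\log S)$ for the rectangular relaxation. Below the $S/\log S$ threshold, one geometric quantity determines the best achievable suboptimality in the rectangular problem, up to factors of the horizon and $1-\rho$. On balls and cubes this quantity is of order $\rho$, the same order as the cost of ignoring robustness.
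\end{abstract}

\section{INTRODUCTION}

A policy trained in a simulator is rarely deployed under the dynamics on which it was trained. Off-dynamics reinforcement learning (RL) studies this mismatch between a source domain and a target domain \citep{eysenbach}. When no target data are available, the usual response is to solve a distributionally robust Markov decision process (DRMDP), which maximizes the worst return over all plausible targets \citep{iyengar,nilim}. For this to be useful in large problems, the number of source episodes should not grow with the number of states $S$.

Without robustness, linear MDPs have this property whatever the shape of the feature set \citep{jin}. Their natural robust counterpart lets the target be any linear MDP that shares the source's features and has nearby transitions. \citet{liuxu} asked when online DRMDPs with linear function approximation can be learned efficiently. They gave the first online guarantee free of $S$, for the $d$-rectangular model of \citet{goyal} and \citet{ma}.

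That model assumes more than linearity. Each transition must be a mixture of $d$ probability distributions, with the features as weights, so the linear model is valid on an entire simplex. \citet{liuxu} regard this as a slight strengthening of the linear MDP assumption, and later work on the model has kept it. \citet{hu} consider it restrictive. To our knowledge, no result has shown whether it is needed. We therefore ask:
\begin{center}
\emph{For which feature geometries can a robust policy for a linear MDP be learned\\
from a number of episodes that does not depend on the number of states?}
\end{center}

We answer this question for every compact convex feature domain. \textbf{The contributions} are the following.
\begin{itemize}[leftmargin=*]
\item We prove a dichotomy (Theorem~\ref{thm:main}). Under the total variation (TV), Kullback--Leibler (KL) and $\chi^2$ divergences, the sample complexity is bounded in $S$ exactly when the domain is a simplex. In that case the problem is the $d$-rectangular DRMDP. On every other domain, $\Omega(S/\log S)$ episodes are necessary, although the non-robust problem stays easy.

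\item Under TV we determine the exact growth on every non-simplex domain. It is $\Theta(S)$ when the target is one linear MDP, and $\Theta(S/\log S)$ for the rectangular relaxation that admits a Bellman equation.

\item We identify the cause. Off the simplex, merging two states of equal value can change the robust backup. We call the largest such change the merging defect $\kappa$. In the rectangular TV problem, polynomially many episodes give suboptimality about $H^2\kappa$, where $H$ is the horizon. No algorithm gets below $(1-\rho)\kappa/5$ with $o(S/\log S)$ episodes (Theorem~\ref{thm:plateau}).

\item We show that the loss is substantial on standard domains (Section~\ref{sec:examples}). It is at least $\rho/100$ on every ball and cube of dimension two or more. On Euclidean balls the hardness persists for every set of linear kernels lying between the TV balls of radii $\rho$ and $\sqrt\rho/8$.
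\end{itemize}

\section{RELATED WORK}

\paragraph{Linear MDPs.}
\citet{jin} proved regret bounds polynomial in the feature dimension $d$ and the horizon, and \citet{he23} obtained nearly minimax rates. Neither needs simplex features. \citet{flambe} showed that a mixture representation of a low-rank kernel can require far more components than the rank. That separation concerns representation, whereas ours concerns sample complexity at fixed dimension.

\paragraph{DRMDPs with function approximation.}
The $d$-rectangular model has been studied offline \citep{ma,blanchet,wang}, online \citep{liuxu,liuwangxu} and in Markov games \citep{zheng}. All of these works assume the simplex structure. \citet{ghosh} treat general function classes under a robust completeness assumption. The closest formulation to ours is in \citet{hu}. They write down an uncertainty set of valid low-rank models, in which the features may also move, and then relax it for computational reasons. We show that validity is a statistical obstacle even when the features are fixed.

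\paragraph{Hardness of DRMDPs.}
Planning with non-rectangular sets is NP-hard in general \citep{wiesemann}, and \citet{grand} characterize the sets that are compatible with dynamic programming. Online learning is hard when the source rarely visits states that matter in the target \citep{lu,liuwangxu,he25}. Our $S/\log S$ bound has neither cause. It holds for a rectangular set and with a generative model.

\paragraph{Sources of the techniques.}
Simplices are classically characterized by the Riesz decomposition property of their affine functions \citep{alfsen}. \citet{plavala} proved a related characterization by compatibility of measurements. Propositions~\ref{prop:linear} and~\ref{prop:kappa} carry this idea over to robust backups. The $S/\log S$ threshold for symmetric properties of distributions is due to \citet{valiant}. Our priors follow the moment-matching method of \citet{wuyang}, and our estimator is a multivariate form of the local moment matching of \citet{han}; see also \citet{raghunathan}. We prove the versions we need and claim no novelty for these tools.

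\section{DISTRIBUTIONALLY ROBUST LINEAR MDP ON A GENERAL FEATURE DOMAIN}

\subsection{Preliminaries}

Let $d\ge2$, and let $\Delta_d$ be the probability simplex in $\RR^d$. A \emph{feature domain} is a compact convex set $\cX\subseteq\Delta_d$ that spans $\RR^d$. It is \emph{a simplex} if it is the convex hull of $d$ points. Interiors are relative to the affine hull.

We identify $g\in\RR^d$ with the linear function $g(x)=\langle g,x\rangle$. Constants are linear functions on $\cX$, and inequalities between functions are meant on $\cX$. Put $\cC=\{g:g\ge0\}$. A \emph{linear kernel} on a finite set $\cJ$ is an element of
\[
\cL(\cJ)=\Big\{\mu=(\mu_j)_{j\in\cJ}:\ \mu_j\in\cC,\ \textstyle\sum_j\mu_j=1\Big\}.
\]
This set is compact and convex, and $\mu(x)=(\mu_j(x))_j$ is a distribution on $\cJ$ for every $x\in\cX$.

We consider episodic MDPs with finite state and action spaces $\cS$ and $\cA$, horizon $H$ and initial distribution $\xi$. Policies are Markov and may be randomized.

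\begin{assumption}[Linear MDP with a fail state]\label{ass:linear}
There is an absorbing state $s_f$ with zero reward, for which we set $\phi(s_f,a)=0$. For $s\ne s_f$ we have $\phi(s,a)\in\cX$ and
\[
r_h(s,a)=\theta_h(\phi(s,a)),\qquad P^0_h(\cdot\mid s,a)=\mu^h(\phi(s,a)),
\]
where $\theta_h$ is linear, $0\le\theta_h\le1$ and $\mu^h\in\cL(\cS)$. Only $\mu^1,\dots,\mu^{H-1}$ are unknown.
\end{assumption}

The inclusion $\cX\subseteq\Delta_d$ is a normalization. The features of any linear MDP lie in the hyperplane $\langle\sum_s\mu^h_s,x\rangle=1$, so we may enclose them in a simplex there and use barycentric coordinates. The vectors $\mu^h_s$ may then have negative entries. Assumption~3.1 of \citet{liuxu} forbids this and is the case $\cX=\Delta_d$. If nothing beyond linearity is promised, $\cX$ is the convex hull of the features.

We also impose their coverage condition, so that exploration plays no part in our lower bounds.

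\begin{assumption}[Feature coverage]\label{ass:cover}
In the source domain, $\EE_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\alpha I$ for every policy $\pi$ and every $h\in[H]$, where $\alpha>0$.
\end{assumption}

\subsection{Feature-Preserving Uncertainty Sets}

The divergence $D$ is of one of two kinds.
\begin{itemize}[leftmargin=*]
\item \emph{TV:} $D(q\|p)=\frac12\|q-p\|_1$, with radius $\rho\in(0,1)$. We put $\beta=1-\rho$.
\item \emph{Superlinear:} $D(q\|p)=\sum_jp_jf(q_j/p_j)$ if $q\ll p$, and $D(q\|p)=\infty$ otherwise, with radius $\rho>0$. Here $f:[0,\infty)\to\RR$ is continuous and convex, $f(1)=0$, and $f(t)/t\to\infty$. This includes KL and $\chi^2$. We put $\beta=1$.
\end{itemize}
Both kinds are jointly convex, are lower semicontinuous, and satisfy the data-processing inequality. For $\mu\in\cL(\cJ)$ define
\[
\cB(\mu)=\big\{\nu\in\cL(\cJ):\ D(\nu(x)\,\|\,\mu(x))\le\rho\ \text{ for all }x\in\cX\big\}.
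\]
This gives two uncertainty sets. In both, $s_f$ remains absorbing.
\begin{itemize}[leftmargin=*]
\item The \emph{coupled} set $\cU_\cp$ consists of the kernels $P_h(\cdot\mid s,a)=\nu^h(\phi(s,a))$ with $\nu^h\in\cB(\mu^h)$. When $\cX$ is the convex hull of the features, these are exactly the linear MDPs with feature map $\phi$ whose transitions are within $\rho$ of the source.
\item The \emph{rectangular} set $\cU_\re$ allows a different $\nu^h\in\cB(\mu^h)$ at each pair $(s,a)$. This is the product construction used by \citet{liuxu}.
\end{itemize}
For $\bullet\in\{\cp,\re\}$, let $J_\bullet(\pi)=\min_{P\in\cU_\bullet}\EE^{P}_\pi[\sum_hr_h(s_h,a_h)]$ with $s_1\sim\xi$. Clearly $J_\re\le J_\cp$.

The learner runs policies $\pi^1,\dots,\pi^K$ in the source domain and is judged by
\[
\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K\Big[\max_\pi J_\bullet(\pi)-J_\bullet(\pi^k)\Big].
\]
Fix $(\cX,D,\rho,H,\alpha)$. Let $R_\bullet(S,K)$ be the minimax value of $\EE[\mathrm{AveSubopt}(K)]$ over instances with at most $S$ states that satisfy Assumptions~\ref{ass:linear} and~\ref{ass:cover}. The \emph{sample complexity} is
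\[
K_\bullet(S,\eps)=\inf\{K\ge1:\ R_\bullet(S,K)\le\eps\}.
\]

\subsection{The Robust Bellman Operator}

For $V:\cJ\to\RR_+$, define the robust backup
\[
[T_\mu V](x)=\min_{\nu\in\cB(\mu)}\sum_j\nu_j(x)V(j).
\]
Since $\cU_\re$ is $(s,a)$-rectangular, its robust values satisfy $Q_h(s,a)=[\theta_h+T_{\mu^h}V_{h+1}](\phi(s,a))$ for $s\neq s_f$. This holds for each fixed policy and for the optimal one \citep{iyengar,nilim}. Write $\dist(\mu,\mu')=\max_{x\in\cX}\frac12\|\mu(x)-\mu'(x)\|_1$.

\begin{proposition}[Basic properties]\label{prop:basic}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $G$ be a stochastic matrix from $\cJ$ to $\cJ'$, and put $(G\mu)_t=\sum_jG(t|j)\mu_j$. Then $G\nu\in\cB(G\mu)$ for all $\nu\in\cB(\mu)$. If $\sum_tG(t|j)V'(t)\le V(j)$ for all $j$, then $T_{G\mu}V'\le T_\mu V$.
\item The map $\mu\mapsto[T_\mu V](x)$ is convex and lower semicontinuous.
\item Under TV, $|T_\mu V-T_{\mu'}V|\le\|V\|_\infty\dist(\mu,\mu')$. Replacing the source kernels $\mu^h$ by $\tilde\mu^h$ changes $J_\bullet(\pi)$ by at most $H\sum_h\dist(\mu^h,\tilde\mu^h)$.
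\end{enumerate}
\end{proposition}

The next result recovers the $d$-rectangular model. It also shows that, under TV, linearity of the backup is special to simplices.

\begin{proposition}[Linear backups]\label{prop:linear}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\cX$ is a simplex with vertices $x^{(1)},\dots,x^{(d)}$, then $\cB(\mu)$ is the product of the $d$ balls of radius $\rho$ around the distributions $\mu(x^{(i)})$. Moreover, $T_\mu V$ is linear and $J_\cp=J_\re$.
\item If $\cX$ is not a simplex and $D$ is TV, there is $\mu\in\cL(\{0,1\})$ such that no linear $w$ satisfies $\max\{0,\mu_1-\rho\}\le w\le T_\mu\id$.
\end{enumerate}
\end{proposition}

The left side in (ii) is the backup of the ordinary $(s,a)$-rectangular TV ball. So no uncertainty set between that ball and ours has linear backups.

\section{ROBUST VALUE ITERATION ON LEVEL SETS}

\subsection{The Merging Defect}

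Regression on the features can learn the distribution of $V(s')$ at a cost that does not depend on $S$. That distribution is described by the \emph{merged kernel} $\bar\mu\in\cL(V(\cJ))$, where $\bar\mu_v=\sum_{j:V(j)=v}\mu_j$. The question is whether it determines the backup.

\begin{definition}\label{def:kappa}
Let $\cJ$ be finite, $\mu\in\cL(\cJ)$, $V:\cJ\to[0,1]$ with $\min V=0$, and $x\in\cX$. The \emph{gap} of $(\mu,V,x)$ is $[T_\mu V](x)-[T_{\bar\mu}\id](x)$. The \emph{merging defect} $\kappa=\kappa(\cX,D,\rho)$ is the supremum of all gaps.
\end{definition}

Gaps are nonnegative by Proposition~\ref{prop:basic}(i). Under TV, $\kappa\le\rho$.

For an example, let $\cX$ be a square with coordinates $(u,v)\in[0,1]^2$, and let $D$ be TV with $\rho\le1/2$. Suppose a state of value $1$ has probability $\rho(1-v)$, and a state of value $1/2$ has probability $\rho$. The adversary deletes the first state and spends its remaining budget $\rho v$ on the second. Now split the second state into two, with probabilities $\rho u$ and $\rho(1-u)$. The law of $V$ is unchanged. However, $\rho v$ is not a sum of two nonnegative linear functions bounded by $\rho u$ and $\rho(1-u)$, so the same attack is no longer a linear MDP. Some version of this occurs on every non-simplex domain.

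\begin{proposition}\label{prop:kappa}
For TV and for every superlinear divergence, $\kappa=0$ if and only if $\cX$ is a simplex.
\end{proposition}

\subsection{The Algorithm}

Algorithm~\ref{alg} collects one batch of $n$ episodes for each step $h<H$, using a fixed policy. Let $\Sigma_h$ be that policy's feature second-moment matrix at step $h$, and let $\hat\Sigma_h$ be its empirical version on batch $h$.

For each step-$h$ transition $(s,a,s')$ in batch $h$ with $s\ne s_f$, we draw an index $i\in[d]$ from the probability vector $\phi(s,a)$ and record the pair $(s',i)$. An episode produces this pair with probability $(\Sigma_h\mu^h_{s'})_i$. Given estimates $\hat p_j\in\RR^d$ of such probabilities, we recover a linear kernel by
\begin{equation}\label{eq:proj}
\hat\mu\in\argmin_{\nu\in\cL(\cJ)}\sum_{j\in\cJ}\|\hat\Sigma_h\nu_j-\hat p_j\|_2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Robust value iteration on level sets}\label{alg}
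\begin{algorithmic}[1]
\REQUIRE batch size $n$, grid width $\eta$, mode \textsc{Merge} or \textsc{Match}
\STATE Collect $H-1$ batches of $n$ episodes with any fixed policy. Set $\hat Q_H=r_H$.
\FOR{$h=H-1,\dots,1$}
\STATE Set $\hat V_{h+1}=\max_a\hat Q_{h+1}(\cdot,a)$ and $U=\eta\lfloor\hat V_{h+1}/\eta\rfloor$.
\STATE \textsc{Merge}: set $\cJ=U(\cS)$ and $U'=\id$, and let $\hat p$ be the empirical frequencies of $(U(s'),i)$.
\STATE \textsc{Match}: set $\cJ=\cS$ and $U'=U$, and take $\hat p$ from Lemma~\ref{lem:match}, with the level sets of $U$ as blocks.
\STATE Compute $\hat\mu$ by \eqref{eq:proj}.
\STATE Set $\hat Q_h(s,a)=[\theta_h+T_{\hat\mu}U'](\phi(s,a))$ for $s\ne s_f$, and $\hat Q_h(s_f,a)=0$.
\ENDFOR
\STATE Run the policy $\hat\pi$ that is greedy for $\hat Q$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{remark}
\textsc{Merge} ignores which states make up a level set, and pays a bias of order $\kappa$. \textsc{Match} estimates the vectors $\mu^h_s$ within each level set, up to a permutation of their labels. This removes the bias, because the backup is invariant under such permutations. Not learning the labels saves a factor of $\log S$.
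\end{remark}

\section{MAIN THEORETICAL RESULTS}

In the following theorem, asymptotic notation refers to $S\to\infty$ with $(\cX,D,\rho,H,\alpha,\eps)$ fixed.

\begin{theorem}[Simplex dichotomy]\label{thm:main}
Let $\cX$ be any feature domain, let $D$ be TV or superlinear, and let $H\ge3$.
\begin{enumerate}[label=(\alph*)]
\item If $\cX$ is a simplex, then $K_\cp=K_\re$, and $\sup_SK_\re(S,\eps)<\infty$ for all $\alpha,\eps>0$.
\item If $\cX$ is not a simplex, then for all sufficiently small $\alpha,\eps>0$, both $K_\cp(S,\eps)$ and $K_\re(S,\eps)$ are $\Omega(S/\log S)$.
\item If $\cX$ is not a simplex and $D$ is TV, then for all sufficiently small $\alpha,\eps>0$,
\[
K_\cp(S,\eps)=\Theta(S),\qquad K_\re(S,\eps)=\Theta(S/\log S).
\]
\end{enumerate}
\end{theorem}

The lower bounds use two actions. They remain true if the learner may sample $K$ transitions per step at features of its choice. When $\cX$ is a polytope, the features of the hard instances have convex hull exactly $\cX$.

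The second theorem describes what is achievable below the threshold.

\begin{theorem}[Accuracy below the threshold]\label{thm:plateau}
Let $H\ge3$.
\begin{enumerate}[label=(\alph*)]
\item There are $\alpha_0,c>0$ such that, for $\alpha\le\alpha_0$, all large $S$, all $K\le cS/\log S$ and $\bullet\in\{\cp,\re\}$,
\[
R_\bullet(S,K)\ge\beta\kappa/5 .
\]
\item Under TV there is an absolute constant $C$ such that, for all $S$, $\eps\in(0,1]$ and $K\ge CH^8/(\alpha\eps)^4$,
\[
R_\re(S,K)\le H^2\kappa+\eps .
\]
\end{enumerate}
\end{theorem}

In the rectangular TV problem, the minimax suboptimality therefore falls to the scale of $\kappa$ after polynomially many episodes. It stays at that scale until $K$ is of order $S/\log S$.

\begin{remark}[Comparison with existing bounds]
For $\cX=\Delta_d$ and TV, \citet{liuxu} obtain average suboptimality $\tilde O(dH^2/(\alpha\sqrt K))$. \citet{liuwangxu} improve the upper bound and give a lower bound that is also of order $K^{-1/2}$ and free of $S$. On the simplex their upper bounds are sharper than Theorem~\ref{thm:plateau}(b), whose polynomial we have not optimized. Theorem~\ref{thm:main} shows that no bound of this type holds on any other domain, for any algorithm and any dependence on $d$, $H$ and $\alpha$. It also shows that the choice among TV, KL and $\chi^2$ has no effect on where the dependence on $S$ appears.
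\end{remark}

\begin{remark}[Features need not determine a good policy]\label{rem:policy}
The instances behind the $\Omega(S)$ bound contain many states with identical features, at which every near-optimal policy must make different choices. Any policy that sees a state only through $(\phi(s,a))_{a\in\cA}$ is suboptimal there by a constant, even with unlimited data.
\end{remark}

\begin{remark}[Scope]
Our results concern targets that keep the linear structure. One may instead allow nonlinear targets and optimize that more conservative objective, and we prove no lower bound for it. However, our bounds apply to all algorithms. So any surrogate learned from $o(S/\log S)$ episodes loses a constant on some instance of the original problem. We make no claims about computation, and the matching upper bounds off the simplex are for TV only.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

Proposition~\ref{prop:kappa} gives no numerical value for $\kappa$. We now give explicit bounds under TV. We say that a loss $\Lambda$ is \emph{unavoidable} if the conclusion of Theorem~\ref{thm:plateau}(a) holds with $\Lambda$ in place of $\beta\kappa/5$.

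\subsection{Centrally Symmetric Domains}

\begin{corollary}\label{cor:sym}
Let $\cX$ be centrally symmetric, $d\ge3$ and $\rho\le1/2$. Then $\rho/10\le\kappa\le\rho$, and a loss of $\rho/100$ is unavoidable.
\end{corollary}

When $H=3$, the optimal non-robust policy has robust suboptimality at most $3\rho$. Thus with $o(S/\log S)$ episodes, no algorithm improves on its worst-case guarantee by more than an absolute constant factor.

Nor is it enough for the source alone to have the simplex structure.

\begin{corollary}\label{cor:square}
Let $\cX=\{x\in\Delta_3:x_1,x_2\le1/2\}$ and $\rho\le1/2$. A loss of $\rho/144$ is unavoidable even if every source kernel is known to be a mixture of three probability distributions with weights $\phi(s,a)$.
\end{corollary}

\subsection{Euclidean Balls}

On a round domain the obstacle does not depend on how the size of a shift is measured. Write $\cB^\rho$ for the TV ball of radius $\rho$.

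\begin{theorem}\label{thm:ball}
Let $\cX$ be an ellipsoid, $d\ge3$ and $\rho\le1/64$. In the rectangular problem, replace $\cB(\mu)$ by any compact sets $\cB'(\mu)$ such that
\[
\cB^{\rho}(\mu)\subseteq\cB'(\mu)\subseteq\cB^{\sqrt\rho/8}(\mu)\qquad\text{for all }\mu .
\]
Then a loss of $\rho/40$ is unavoidable.
\end{theorem}

For any norm on $\RR^d$, the distance $\sum_s\|\nu_s-\mu_s\|$ is equivalent to $\dist(\nu,\mu)$, with constants free of $S$. So the theorem covers all sufficiently small balls of linear kernels in such distances. It also covers the most direct extension of the $d$-rectangular set, which bounds the change of each signed coordinate measure in total variation and keeps only valid kernels.

\section{CONCLUSION}

We characterized the feature domains on which a linear MDP can be made robust to feature-preserving shifts at a cost independent of the state space. They are exactly the simplices, so the $d$-rectangular model is the only efficient case. Elsewhere the robust value depends on how probability is divided among states of equal value, and learning this takes nearly as many samples as there are states. Open problems include the sharp dependence on $\eps$ and $H$, matching upper bounds for KL and $\chi^2$ off the simplex, and divergences such as the Hellinger distance that are of neither kind treated here.

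\begin{thebibliography}{99}
\bibitem[Pl\'avala(2016)]{plavala} M.~Pl\'avala. All measurements in a probabilistic theory are compatible if and only if the state space is a simplex. \emph{Phys. Rev. A}, 94, 2016.
\end{thebibliography}

\newpage
\appendix

\section{PROOF OF THE PROPOSITIONS}

Call a nonzero $g\in\cC$ \emph{exposed} if there is $y\in\cX$ with $\{g'\in\cC:g'(y)=0\}=\RR_+g$. We use two elementary facts throughout.
\begin{enumerate}[label=(F\arabic*)]
\item If $g$ is exposed and $0\le\ell\le g$ with $\ell$ linear, then $\ell$ is a multiple of $g$. Hence a nonnegative linear function below two non-proportional exposed functions is zero.
\item A nonnegative linear function that vanishes at an interior point of $\cX$ is zero.
\end{enumerate}

The next lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:geom}
Every linear function that is strictly positive on $\cX$ is a finite sum of exposed functions. If $\cX$ is not a simplex, there are linearly independent exposed functions $g_0,\dots,g_m$ with
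\[
g_0\le g:=g_1+\dots+g_m .
\]
\end{lemma}

These functions may be rescaled by any common positive factor.

\subsection{Proof of Proposition~\ref{prop:basic}}

\begin{proof}
(i) The first claim is the data-processing inequality at each $x$. The second follows because $\sum_t(G\nu)_t(x)V'(t)\le\sum_j\nu_j(x)V(j)$.

(ii) The set $\{(\mu,\nu):\nu\in\cB(\mu)\}$ is convex and compact, since $D$ is jointly convex and lower semicontinuous. Minimizing a linear function of $\nu$ over its sections gives a convex, lower semicontinuous function of $\mu$.

(iii) Let $\delta=\dist(\mu,\mu')$ and $\nu\in\cB(\mu)$, so that $\dist(\nu,\mu')\le\rho+\delta$. Then $\nu'=(\rho\nu+\delta\mu')/(\rho+\delta)$ lies in $\cB(\mu')$, and $\dist(\nu,\nu')\le\delta$. By symmetry this proves the first claim.

For the second claim, apply this replacement to every kernel used by a target. The law of a trajectory changes by at most $\sum_h\dist(\mu^h,\tilde\mu^h)$ in total variation, and returns lie in $[0,H]$.
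\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
(i) On a simplex, a linear kernel is specified by arbitrary distributions at the $d$ vertices. By joint convexity, the divergence constraint holds on $\cX$ exactly when it holds at the vertices. Minimizing at each vertex separately therefore gives one $\nu$ that attains $[T_\mu V](x)$ for all $x$. So $T_\mu V$ is linear. Using this $\nu$ at each step of the backward induction gives a worst-case element of $\cU_\re$ that lies in $\cU_\cp$.

(ii) Take $g_0,\dots,g_m$ from Lemma~\ref{lem:geom} with $m$ minimal, scaled so that $g\le\min\{\rho,1-\rho\}$. By minimality, $g_0\not\le g-g_1$. Let $\mu_1=\rho-g_0+g_1$ and $\mu_0=1-\mu_1$.

Both $\nu_1=g_1$ and $\nu_1=g-g_0$ define elements of $\cB(\mu)$. Indeed $\mu_1-\nu_1$ equals $\rho-g_0$ and $\rho-(g-g_1)$ respectively, and both lie in $[0,\rho]$. A function $w$ as in the statement would therefore satisfy
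\[
\max\{0,g_1-g_0\}\le w\le\min\{g_1,g-g_0\}.
\]
Then $g_1-w$ is nonnegative and lies below both $g_0$ and $g_1$. By (F1), $w=g_1$. This gives $g_0\le g-g_1$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}}

\begin{proof}
\emph{Simplices.} For each vertex $x^{(i)}$, let $G_i(\cdot|v)$ be the distribution $\mu(x^{(i)})$ conditioned on $V=v$. If that event is null, use any distribution on it. Then $G_i\bar\mu(x^{(i)})=\mu(x^{(i)})$. Given $\bar\nu\in\cB(\bar\mu)$, define $\nu(x^{(i)})=G_i\bar\nu(x^{(i)})$. By data processing and Proposition~\ref{prop:linear}(i), $\nu\in\cB(\mu)$. Its merged kernel is $\bar\nu$, so every gap is zero.

\medskip
\emph{Non-simplices under TV.} Consider any $g_0,\dots,g_m\in\cC$ with $g_0\le g=\sum_{j\ge1}g_j\le\min\{\rho,1-\rho\}$. On $\cJ=\{\top,1,\dots,m,\bot\}$ define
\begin{equation}\label{eq:gadget}
\begin{aligned}
\mu_\top&=\rho-g_0,&\mu_j&=g_j,&\mu_\bot&=1-\rho+g_0-g,\\
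V(\top)&=1,&V(j)&=\tfrac12,&V(\bot)&=0 .
\end{aligned}
\end{equation}
In the merged kernel, the adversary can move $\rho-g_0$ from level $1$ and $g_0$ from level $1/2$ to level $0$. This lowers the expectation by $\rho-g_0/2$.

Now let $\nu\in\cB(\mu)$ attain $[T_\mu V](x)$, and put
\[
\ell=\mu-\nu,\qquad e=\nu_\top,\qquad e'=\rho-\ell_\top-\sum_{j=1}^m\ell_j .
\]
The TV constraint says that $\ell$ sums to at most $\rho$ on every subset of $\cJ$. Apply it to $\{\top,1,\dots,m\}$, and to that set with $j$ removed. Together with $\nu\ge0$, this gives
\begin{equation}\label{eq:slack}
e,e'\ge0,\qquad -e'\le\ell_j\le g_j,\qquad\sum_{j=1}^m\ell_j=g_0+e-e' .
\end{equation}
The kernel $\nu$ lowers the expectation by $\ell_\top+\frac12\sum_{j=1}^m\ell_j=\rho-g_0/2-(e+e')/2$. Hence
\begin{equation}\label{eq:gap}
\text{the gap of }(\mu,V,x)\text{ is at least }\tfrac12(e+e')(x).
\end{equation}
Take the $g_j$ from Lemma~\ref{lem:geom}, and take $x$ interior. If the gap were zero, then $e=e'=0$ by (F2). By \eqref{eq:slack}, each $\ell_j$ would be nonnegative and below both $g_j$ and $g_0$, hence zero by (F1). Then $g_0=0$, a contradiction.

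\medskip
\emph{Non-simplices under a superlinear divergence.} Take $g_0,\dots,g_m$ from Lemma~\ref{lem:geom}, scaled so that $g_0+g\le1/2$. Write $1-g_0-g$ as a sum of exposed functions $g_{m+1},\dots,g_{m'}$. Let $\mu_j=g_j$ for $0\le j\le m'$, and add a state $\bot$ with $\mu_\bot=0$ and $V(\bot)=0$.

Fix an interior point $x$. By linear independence there is $z\in\RR^d$ with $\langle g_0,z\rangle<0$ and $\langle g_j,z\rangle=0$ for $1\le j\le m$. Scale $z$ so that all the values
\[
V(j)=\tfrac12+\langle g_j,z\rangle/g_j(x),\qquad 0\le j\le m',
\]
lie in $(0,1)$.

Let $\nu\in\cB(\mu)$. By absolute continuity, $\nu_\bot=0$ and $\nu_j$ vanishes wherever $g_j$ does. Since $g_j$ is exposed, $\nu_j=c_jg_j$ for some $c_j\ge0$. Therefore
\[
\sum_j\nu_j(x)V(j)=\tfrac12+\Big\langle\sum_jc_jg_j,\,z\Big\rangle=\tfrac12+\langle\mathbf 1,z\rangle .
\]
This does not depend on $\nu$, so $[T_\mu V](x)$ equals the nominal expectation.

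In the merged kernel, $\bar\mu_{1/2}\ge g\ge g_0$ and $\bar\mu_{V(0)}\ge g_0$, where $V(0)<1/2$. Moving $tg_0$ from level $1/2$ to level $V(0)$ keeps every likelihood ratio in $[1-t,1+t]$. Since $f$ is continuous and $f(1)=0$, this is feasible for small $t>0$. It strictly lowers the expectation at $x$, so the gap is positive.
\end{proof}

\section{PROOF OF THE MAIN RESULTS}

We use three technical lemmas, proved in Appendix~\ref{app:tech}. The first controls the projection step.

\begin{lemma}\label{lem:proj}
For every $\mu\in\cL(\cJ)$ and every $\hat p$, the solution of \eqref{eq:proj} satisfies
\[
\dist(\hat\mu,\mu)\le\alpha^{-1}\sum_j\|\hat p_j-\Sigma_h\mu_j\|_2+2\alpha^{-2}\|\hat\Sigma_h-\Sigma_h\|,
\]
and $\EE\|\hat\Sigma_h-\Sigma_h\|\le n^{-1/2}$. If $\hat p$ consists of the empirical frequencies of $n$ draws with probabilities $\Sigma_h\mu_j$, then $\EE\dist(\hat\mu,\mu)\le3\alpha^{-2}\sqrt{|\cJ|/n}$.
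\end{lemma}

The second estimates a table of probabilities up to the order of its rows.

\begin{lemma}\label{lem:match}
Fix $d$, $m$ and $t\ge1$. Let a set $\cS$ of size at most $S$ be partitioned into at most $m$ known blocks. Let $p_s\in\RR_+^d$ satisfy $\sum_s\|p_s\|_1\le1$. Take $n=4\lceil tS/\log S\rceil$ independent draws, each equal to $(s,i)$ with probability $p_{s,i}$ and blank otherwise. There is an estimator $\hat p$ with
\[
\EE\min_\sigma\sum_s\|\hat p_s-p_{\sigma(s)}\|_1\le C_d/\sqrt t+o(1)
\]
as $S\to\infty$, uniformly in $p$ and in the partition. Here $\sigma$ ranges over permutations that preserve the blocks, and $C_d$ depends only on $d$.
\end{lemma}

The third says that nearly equal distributions are hard to tell from nearly disjoint ones.

\begin{lemma}\label{lem:prior}
For every finite $\cJ$ and $\delta\in(0,1)$ there is $c>0$ with the following property. For all large $N$, there are priors $\Pi_0,\Pi_1$ on families $(p_j)_{j\in\cJ}$ of distributions on $[N]$ such that:
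\begin{enumerate}[label=(\roman*)]
\item with $\Pi_0$-probability at least $1-\delta$, $\sum_i\min_jp_j(i)\ge1-\delta$;
\item with $\Pi_1$-probability at least $1-\delta$, each $p_j$ puts mass at least $1-\delta$ outside the supports of the others;
\item if $\lfloor cN/\log N\rfloor$ independent samples are drawn from every $p_j$, their joint laws under the two priors are within $\delta$ in total variation.
\end{enumerate}
\end{lemma}

\subsection{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:plateau}}

\begin{proof}
At step $h$ of Algorithm~\ref{alg}, put $\eps_h=\max_x|T_{\hat\mu}U'-T_{\mu^h}U|(x)$. The function $U$ is independent of batch $h$, vanishes at $s_f$, and is at most $H-h$. It takes at most $H/\eta+1$ values.

The operator $T_{\mu^h}$ is nonexpansive in the supremum norm. The function $\hat V_h$ satisfies both the optimality equation and the evaluation equation of $\hat\pi$, up to an error of $\eta+\eps_h$. By backward induction, $\hat\pi$ has suboptimality at most $2\sum_{h<H}(\eta+\eps_h)$. Adding the cost of the batches, the rectangular problem has
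\begin{equation}\label{eq:decomp}
\EE[\mathrm{AveSubopt}(K)]\le H^2n/K+2H\eta+2\sum_{h<H}\EE\eps_h .
\end{equation}
Let $\eps\le1$ and $\eta=\eps/(6H)$. For $K\ge3H^2n/\eps$, the first two terms sum to at most $2\eps/3$. It remains to choose $n$.

\medskip
\emph{Theorem~\ref{thm:plateau}(b).} Use \textsc{Merge}, and let $\bar\mu$ be $\mu^h$ merged along $U$. By the definition of $\kappa$,
\begin{equation}\label{eq:merge}
\eps_h\le(H-h)\kappa+\max_x|T_{\hat\mu}\id-T_{\bar\mu}\id|(x).
\end{equation}
By Proposition~\ref{prop:basic}(iii) and Lemma~\ref{lem:proj}, the last term has mean at most $3H\alpha^{-2}\sqrt{|\cJ|/n}$. Here $|\cJ|\le7H^2/\eps$. So some $n=O(H^6\alpha^{-4}\eps^{-3})$ makes the last term of \eqref{eq:decomp} at most $H^2\kappa+\eps/3$.

\medskip
\emph{Theorem~\ref{thm:main}(a).} Here $\kappa=0$ and $J_\cp=J_\re$. Use \textsc{Merge}. By Proposition~\ref{prop:linear}(i), the last term of \eqref{eq:merge} equals $\max_i|F(\hat\mu(x^{(i)}))-F(\bar\mu(x^{(i)}))|$, where
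\[
F(p)=\min\Big\{\textstyle\sum_{v\in\cJ}q_vv:\ D(q\|p)\le\rho\Big\}
\]
and $p,q$ are distributions on $\cJ$. As in Proposition~\ref{prop:basic}(ii), $F$ is convex and lower semicontinuous.

It is also upper semicontinuous. For $\delta>0$, every $p'$ close enough to $p$ satisfies $p'\ge(1-\delta)p$, and convexity gives $F(p')\le F(p)+\delta H$. So $F$ is uniformly continuous. Only finitely many sets $\cJ\subseteq\eta\mathbb Z\cap[0,H]$ can occur. Lemma~\ref{lem:proj} then gives $\EE\eps_h\to0$ as $n\to\infty$, uniformly over instances and over $S$.

\medskip
\emph{Theorem~\ref{thm:main}(c), rectangular case.} Use \textsc{Match} with $n=4\lceil tS/\log S\rceil$. If $\sigma$ preserves the level sets of $U$, then $\mu^\sigma=(\mu^h_{\sigma(s)})_s$ is a linear kernel with $T_{\mu^\sigma}U=T_{\mu^h}U$. Apply the deterministic bound of Lemma~\ref{lem:proj} to $\mu^\sigma$ with the best $\sigma$. With Proposition~\ref{prop:basic}(iii) and Lemma~\ref{lem:match}, this gives
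\[
\EE\eps_h\le HC_d/(\alpha\sqrt t)+o(1).
\]
A large constant $t$ yields $K_\re(S,\eps)=O(S/\log S)$.

\medskip
\emph{Theorem~\ref{thm:main}(c), coupled case.} Estimate every $\mu^h$ by \eqref{eq:proj}, with $\cJ=\cS$ and empirical frequencies. Then commit to a maximizer of $J_\cp$ in the estimated model. By Proposition~\ref{prop:basic}(iii) and Lemma~\ref{lem:proj}, the expected average suboptimality is at most $H^2n/K+6H^2\alpha^{-2}\sqrt{S/n}$. Hence $K_\cp(S,\eps)=O(S)$.
\end{proof}

\subsection{The $S/\log S$ Lower Bound}\label{app:lower}

All of our hard instances follow the same conventions. There are two actions, which have the same feature unless stated otherwise. Unspecified rewards are zero, and unspecified kernels lead to $s_f$.

We secure coverage by \emph{$\delta$-smoothing}. Add a fixed finite set of probe states whose features span $\RR^d$. If $\cX$ is a polytope, use its vertices. Then mix $\xi$ and every $\mu^h$ with the uniform distribution on the probes, giving the latter weight $\delta$. Under any policy, the law of $s_h$ dominates $\delta^H$ times that uniform distribution. So Assumption~\ref{ass:cover} holds for all $\alpha$ below a threshold depending only on $\cX$, $\delta$ and $H$. Smoothing acts on kernels as a stochastic matrix, so it maps feasible targets to feasible targets by Proposition~\ref{prop:basic}(i).

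\begin{lemma}\label{lem:reduce}
If some triple $(\mu,V,x)$ has gap $\Gamma>0$, then a loss of $2\beta\Gamma/9$ is unavoidable.
\end{lemma}

If $\kappa>0$, choosing $\Gamma\ge0.9\kappa$ proves Theorem~\ref{thm:plateau}(a). If $\kappa=0$, there is nothing to prove. Theorem~\ref{thm:main}(b) then follows from Proposition~\ref{prop:kappa}.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Put $W_1=[T_\mu V](x)$, $W_0=[T_{\bar\mu}\id](x)$ and $b=\beta(W_0+W_1)/2$. Choose a linear $u$ with $u(\cX)=[0,1]$, and points $y_v\in\cX$ with $u(y_v)=v$. Below, $o(1)$ denotes a quantity that tends to zero as $\delta\to0$, uniformly in all other variables of the construction.

\medskip
\emph{Construction.} Let $p=(p_j)_{j\in\cJ}$ be distributions on $[N]$. Define the following instance, and then apply $\delta$-smoothing.
\begin{itemize}[leftmargin=*]
\item The initial state $s_0$ has actions \textsf{go} and \textsf{quit}, with features $y_1$ and $y_0$. The reward is $\theta_1=b(1-u)$. The first kernel leads to a state $s_\circ$ with probability $u$, and otherwise to $s_f$.
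\item The state $s_\circ$ has feature $x$. The second kernel leads to $(v,i)\in V(\cJ)\times[N]$ with probability
\[
\mu^p_{(v,i)}=\sum_{j:V(j)=v}p_j(i)\mu_j .
\]
\item The state $(v,i)$ has feature $y_v$, and $\theta_3=u$. So its value at step $3$ is $v$.
\end{itemize}
We may take $N\ge S/(2|\cJ|)$ for large $S$.

\medskip
\emph{The backup at $s_\circ$.} Let $W(p)$ be the backup of $(v,i)\mapsto v$ at $x$ under $\mu^p$. The kernel $\mu^p$ is the image of $\mu$ under a stochastic matrix that preserves values. Hence $W(p)\le W_1$ always.

On the event in Lemma~\ref{lem:prior}(i), we can write $p_j=(1-\delta)p^\circ+\delta p_j'$ with a common distribution $p^\circ$. If all $p_j$ equal $p^\circ$, then $\mu^p$ is a value-preserving image of $\bar\mu$, and its backup is at most $W_0$. By convexity, $W(p)\le W_0+\delta$ on this event.

\medskip
\emph{Upper bounds on returns.} Consider the target that replaces $u$ by $\beta u$ in the first kernel, uses a kernel attaining $W(p)$ at step $2$, and is then smoothed. It lies in $\cU_\cp$. Total rewards are at most $2$. In this target, under any policy, the expected return from $s_0$ is at most
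\begin{equation}\label{eq:up}
b+4\delta\ \text{ after \textsf{quit}},\qquad\beta W(p)+4\delta\ \text{ after \textsf{go}}.
\end{equation}
So a policy that plays \textsf{go} with probability $q$ at step $1$ satisfies
\begin{equation}\label{eq:up2}
J_\re(\pi)\le J_\cp(\pi)\le(1-q)b+q\beta W(p)+6\delta .
\end{equation}

\medskip
\emph{Lower bounds on returns.} Playing \textsf{quit} gives $J_\re\ge b-\delta$.

Now assume the event in Lemma~\ref{lem:prior}(ii). Fix $j_0$ with $V(j_0)=0$, and define $\tau:\cS\to\cJ$ as follows. Send $(V(j),i)$ to $j$ if $i$ lies in the support of $p_j$ only, and send all other states to $j_0$. The value at step $3$ is at least $V\circ\tau$. The image under $\tau$ of the smoothed second kernel is within distance $2\delta$ of $\mu$, in the fixed space $\cL(\cJ)$. By Proposition~\ref{prop:basic}(i) and (ii), the rectangular robust value of $s_\circ$ at step $2$ is at least $W_1-o(1)$.

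Apply the same argument to the first kernel, merged into $s_\circ$ and its complement. Its limit as $\delta\to0$ is a point mass on $s_\circ$ at $y_1$, and any distribution within $\rho$ of it gives $s_\circ$ mass at least $\beta$. So \textsf{go} reaches $s_\circ$ with worst-case probability at least $\beta-o(1)$. Therefore
\begin{equation}\label{eq:low}
Q_1(s_0,\textsf{go})\ge\beta W_1-o(1),
\end{equation}
and playing \textsf{go} gives $J_\cp\ge J_\re\ge\beta W_1-o(1)$.

\medskip
\emph{Conclusion.} Combine these bounds with \eqref{eq:up2}. In both formulations, the suboptimality is at least $q\beta\Gamma/2-o(1)$ on event (i), and at least $(1-q)\beta\Gamma/2-o(1)$ on event (ii).

A draw from $\mu^p(y)$, at any feature $y$, can be simulated by drawing $j\sim\mu(y)$ and then using one sample from $p_j$. Nothing else in the instance depends on $p$. Let $K\le cN/\log N$, and let $q_k$ be the probability that $\pi^k$ plays \textsf{go}. By Lemma~\ref{lem:prior}(iii), the means of $q_k$ under the two priors differ by at most $\delta$.

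Averaging over the two priors, every $\pi^k$ has expected suboptimality at least $\beta\Gamma/4-o(1)$. Fix $\delta$ so small that this is at least $2\beta\Gamma/9$.
\end{proof}

\subsection{The Linear Lower Bound for the Coupled Problem}

This is the last part of Theorem~\ref{thm:main}(c). The construction gives the adversary two equally good attacks. Each attack deletes one half of a set of identical-looking states, and the best action at a state depends on which attack it survives.

\begin{proof}
\emph{Step 1: two competing continuations.} Since $\cX$ is not a simplex, $d\ge3$. By Proposition~\ref{prop:linear}(ii), there is a linear $\psi$ with $0\le\psi\le1$ such that the lower envelope $\Psi$ of
\[
\cW_\psi=\{w\text{ linear}:\ 0\le w\le1,\ |w-\psi|\le\rho\}
\]
is not linear. As $\Psi$ is continuous, it fails to be affine on some segment $[y_-,y_+]$ in the interior of $\cX$. Write $y_\pm=y\pm z$.

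Pick $y_\top\in\cX$ off the line through $y_\pm$. Choose a linear $u$ that vanishes on this line, with $|u|\le1/4$ and $u(y_\top)>0$. Choose a linear $u'$ such that $u'+\Psi$ takes the same value at $y_+$ and $y_-$. For a small $\zeta>0$, set
\[
\theta_2=\tfrac12+u+\zeta u',\qquad\theta_3=\zeta .
\]
Let the second kernel lead to a fixed state other than $s_f$ with probability $\psi$, and otherwise to $s_f$. The step-$2$ $Q$-functions of the targets are then exactly the elements of the compact set $\cW=\theta_2+\zeta\cW_\psi$.

For small $\zeta$ we have $0\le\theta_2\le1$, and every $w\in\cW$ is larger at $y_\top$ than at any point of $\cX$ on the line. By the choice of $u'$,
\[
\min_{w\in\cW}w(y_+)=\min_{w\in\cW}w(y_-)=:w^\star .
\]
No $w$ attains both minima, since the concave function $\Psi$ would then be affine on the segment. Hence, writing $w(z)=\langle w,z\rangle$,
\begin{equation}\label{eq:sign}
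w(y_+)=w^\star\ \Longrightarrow\ w(z)<0,\qquad w(y_-)=w^\star\ \Longrightarrow\ w(z)>0 .
\end{equation}

\medskip
\emph{Step 2: the first kernel.} The initial state has an interior feature $x$. Put $r=\min\{\rho,1-\rho\}$. Let $a_+,a_-$ be non-proportional exposed functions, scaled so that $a_\pm(x)=\lambda r$. Take $\lambda\in(0,1)$ so small that $a_\pm\le r$ and $y\pm z/(1-\lambda)\in\cX$.

Let $N$ be even, and let $t\in\{\pm1\}^N$ be an unknown vector of types with $\sum_it_i=0$. For a constant $\eta\in(0,1]$ chosen in Step~4, the first kernel is
\[
\begin{array}{c|cccc}
\text{state}&\top&D_\pm&i\in[N]&s_f\\\hline
\text{probability}&\rho-r&r-a_\pm&2a_{t_i}/N&1-\rho-r\\
\text{feature}&y_\top&y\pm z/(1-\lambda)&y+a\eta z\ \text{ for action }a\in\{\pm1\}&0
\end{array}
\]

\medskip
\emph{Step 3: an upper bound for every policy.} Let $\sigma_i\in[-1,1]$ be the mean action at state $i$ in step $2$. Let $\sigma_\pm$ be the average of $\sigma_i$ over the states of type $\pm$.

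\emph{Attack} $\pm$ keeps $D_\pm$ and the states of type $\pm$, and sends all other mass to $s_f$. It moves mass exactly $\rho$ at every feature, so it is feasible. Combined with $w\in\cW$, it gives the return
\begin{equation}\label{eq:attack}
r\,w(y_\pm)+r\lambda\eta\,\sigma_\pm w(z).
\end{equation}
For each sign, choose $w_\pm\in\cW$ with $w_\pm(y_\pm)=w^\star$. By \eqref{eq:sign}, $c_+=-w_+(z)$ and $c_-=w_-(z)$ are positive. Average the two returns with weights proportional to $c_-$ and $c_+$. This gives
\begin{equation}\label{eq:any}
J_\cp(\pi)\le rw^\star+C(\sigma_--\sigma_+)=rw^\star-\frac{2C}{N}\sum_it_i\sigma_i,
\qquad C=\frac{r\lambda\eta\,c_+c_-}{c_++c_-}.
\end{equation}

\medskip
\emph{Step 4: the informed policy does better.} Let $\pi^t$ play $-t_i$ at state $i$. Merge the states of type $\pm$ into one state $M_\pm$, and merge the states absent from the table into $s_f$. Call the resulting six-state kernel $\tilde\mu$. It does not depend on $N$, $t$ or $\eta$. By Proposition~\ref{prop:basic}(i),
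\[
J_\cp(\pi^t)\ge\min_{\nu\in\cB(\tilde\mu),\,w\in\cW}\big[A(\nu,w)+\eta B(\nu,w)\big].
\]
Here $A$ is the return when both $M_\pm$ have value $w(y)$, and $B=(\nu_{M_-}-\nu_{M_+})(x)\,w(z)$.

We claim that $A\ge rw^\star$ always, and that $B>0$ whenever $A=rw^\star$. By symmetry, assume $w(z)\le0$. The values used in $A$ are then nonincreasing along $\top,D_-,M_\pm,D_+,s_f$. Define
\[
E_1=\{\top\},\quad E_2=E_1\cup\{D_-\},\quad E_3=E_2\cup\{M_+,M_-\},\quad E_4=E_3\cup\{D_+\}.
\]
Put $\ell=\tilde\mu-\nu$ and $\ell_E=\sum_{s\in E}\ell_s$. Summation by parts writes $A(\tilde\mu,w)-A(\nu,w)$ as a nonnegative combination of the four numbers $\ell_{E_k}(x)$. Nonnegativity of $\nu$ and the TV constraint give
\[
\ell_{E_1}\le\rho-r,\qquad\ell_{E_2}\le\rho-a_-,\qquad\ell_{E_3}\le\rho,\qquad\ell_{E_4}\le\rho .
\]
Attack $+$ attains all four bounds. So by \eqref{eq:attack}, $A(\nu,w)\ge r\,w(y_+)\ge rw^\star$.

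Suppose that $A=rw^\star$. Then $w(y_+)=w^\star$, so $w(z)<0$ by \eqref{eq:sign}. The coefficients of $\ell_{E_2}(x)$ and $\ell_{E_3}(x)$ both equal $-w(z)/(1-\lambda)>0$. So the second and third bounds are tight at $x$, and hence everywhere by (F2). Thus $\ell_{M_+}+\ell_{M_-}=a_-$.

The TV constraint on $E_3\setminus\{M_\pm\}$ gives $\ell_{M_\pm}\ge0$. So $\ell_{M_+}$ is nonnegative and below both $a_+$ and $a_-$, and it vanishes by (F1). Therefore $\nu_{M_+}=a_+$, $\nu_{M_-}=0$, and $B=-a_+(x)w(z)>0$. This proves the claim.

By compactness, $A-rw^\star$ is bounded away from zero on $\{B\le0\}$. So for small $\eta>0$ we have $A+\eta B>rw^\star$ everywhere. Fix such an $\eta$. By compactness again,
\begin{equation}\label{eq:informed}
J_\cp(\pi^t)\ge rw^\star+c_0
\end{equation}
for a constant $c_0\in(0,1]$ that does not depend on $N$ or $t$.

\medskip
\emph{Step 5: the types cannot be learned.} Apply $\delta$-smoothing with $\delta=c_0/(8H^2)$. By Proposition~\ref{prop:basic}(iii), and allowing for the change in $\xi$, every $J_\cp(\pi)$ moves by at most $H^2\delta=c_0/8$.

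Draw $t$ uniformly among balanced vectors. Reveal to the learner the types of the at most $K$ states of $[N]$ that it has sampled. The likelihood of its data depends on $t$ only through these types, so the remaining types are exchangeable given all that it knows. Their sum is at most $K$ in absolute value. Hence the conditional means $\bar t_i$ of the types satisfy $\sum_i|\bar t_i|\le2K$.

By \eqref{eq:any} and \eqref{eq:informed}, every $\pi^k$ has expected suboptimality at least $3c_0/4-4CK/N$. This is at least $c_0/2$ when $K\le c_0N/(16C)$. Since we may take $N=S-O(1)$, we obtain $K_\cp(S,\eps)=\Omega(S)$ for $\eps<c_0/2$.
\end{proof}

A policy that depends only on features has $\sigma_+=\sigma_-$. So \eqref{eq:any} and \eqref{eq:informed} also prove Remark~\ref{rem:policy}.

\section{PROOFS FOR THE EXAMPLES}

\subsection{Proof of Corollaries~\ref{cor:sym} and~\ref{cor:square}}

\begin{proof}
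Use \eqref{eq:gadget} with $m=2$. By \eqref{eq:slack},
\[
\max\{0,g_0-g_2\}-e'\le\ell_1\le\min\{g_0+e,\,g_1\}.
\]
Let $y,y',z,z'\in\cX$ satisfy $y+y'=z+z'=2x$. Then
\[
(g_0-g_2)(y)-2e'(x)\le\ell_1(y)+\ell_1(y')=\ell_1(z)+\ell_1(z')\le g_0(z)+g_1(z')+2e(x).
\]
By \eqref{eq:gap}, the gap at $x$ is at least
\begin{equation}\label{eq:four}
\tfrac14\big[(g_0-g_2)(y)-g_0(z)-g_1(z')\big].
\end{equation}

For Corollary~\ref{cor:sym}, let $x$ be the center of $\cX$. The linear functions that vanish at $x$, with the supremum norm on $\cX$, form a normed space of dimension $d-1\ge2$. In the unit ball of a two-dimensional subspace, choose $a,a'$ maximizing $|\det(a,a')|$. Since $|\det(a+a',a-a')|=2|\det(a,a')|$, maximality gives $\|a+a'\|\,\|a-a'\|\ge2$. Hence $\|a+a'\|+\|a-a'\|\ge2\sqrt2$, a classical type of bound \citep[cf.][]{gaolau}.

Take $g_0=\rho(1+a')/2$, $g_1=\rho(1+a)/2$ and $g_2=\rho(1-a)/2$. Let $y$ maximize $a+a'$, let $z$ maximize $a-a'$, and let $y',z'$ be their reflections in $x$. Then \eqref{eq:four} equals
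\[
\frac\rho4\Big(\frac{\|a+a'\|+\|a-a'\|}2-1\Big)\ge\frac{\sqrt2-1}4\,\rho\ge\frac\rho{10}.
\]
Theorem~\ref{thm:plateau}(a) with $\beta\ge1/2$ gives the stated loss.

For Corollary~\ref{cor:square}, take $g_0=\rho x_2$, $g_1=\rho x_1/2$ and $g_2=\rho(x_2+x_3)/2$. Use the points
\[
y=(\tfrac12,\tfrac12,0),\quad y'=(0,0,1),\quad z=(\tfrac12,0,\tfrac12),\quad z'=(0,\tfrac12,\tfrac12).
\]
Then \eqref{eq:four} equals $\rho/16$. Every vector in \eqref{eq:gadget} has nonnegative coordinates. With $u=x_3$, so does every source kernel in the proof of Lemma~\ref{lem:reduce}, which means that these kernels are mixtures of three distributions. The lemma gives a loss of $\frac29\cdot\frac12\cdot\frac\rho{16}=\frac{\rho}{144}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

\begin{proof}
Put $\rho'=\sqrt\rho/8\le1/64$. The real positive semidefinite $2\times2$ matrices $X$ of trace one form a disc. So there is an affine map from $\cX$ onto this set that has an affine right inverse. Affine functions on the disc have the form $\operatorname{tr}(AX)$ with $A$ symmetric. Such a function is nonnegative exactly when $A\succeq0$, and its supremum norm is the operator norm of $A$.

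Take two states of value $1$, with probabilities given by
\[
A_\pm=\frac14\begin{pmatrix}1&\pm\sqrt\rho\\\pm\sqrt\rho&\rho\end{pmatrix},
\]
and give the remaining mass to a state of value $0$. Let $x$ be the image of $\operatorname{diag}(0,1)$ under the right inverse.

After merging, level $1$ has the matrix $\frac12\operatorname{diag}(1,\rho)$. This is within $\rho$ of $\frac12\operatorname{diag}(1,0)$. So the merged backup at $x$ with radius $\rho$ is $W_0=0$.

Without merging, consider any kernel within distance $\rho'$. On the image of the right inverse, it is given by matrices $A'_\pm\succeq0$ with $\|A'_\pm-A_\pm\|\le\rho'$. Their determinants are nonnegative, so
\[
(A'_\pm)_{22}\ge\frac{(\sqrt\rho/4-\rho')^2}{1/4+\rho'}\ge\frac\rho{17}.
\]
So the unmerged backup at $x$ with radius $\rho'$ is $W_1\ge2\rho/17$.

Use the instance of Lemma~\ref{lem:reduce} with $b=\rho/18$. Since $\cB^\rho\subseteq\cB'$, the upper bounds \eqref{eq:up} hold with radius $\rho$. Since $\cB'\subseteq\cB^{\rho'}$, the lower bound \eqref{eq:low} holds with radius $\rho'$, and $(1-\rho')W_1\ge2b$.

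The optimal $Q$-value of \textsf{quit} is therefore $b+o(1)$. That of \textsf{go} is $o(1)$ on event (i), and at least $2b-o(1)$ on event (ii). On each event, the wrong action costs at least $b-o(1)$. The same averaging over the two priors gives a loss of $b/2-o(1)$, which is at least $\rho/40$ for small $\delta$.
\end{proof}

\section{PROOF OF TECHNICAL LEMMAS}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:geom}}

\begin{proof}
Fix an interior point $x_0$. The set $\mathcal Z=\{g\in\cC:g(x_0)=1\}$ is a compact convex base of $\cC$, of dimension $d-1$. By the bipolar theorem, the dual cone of $\cC$ is $\RR_+\cX$.

If $g$ is an exposed point of $\mathcal Z$, some nonzero linear functional is nonnegative on $\mathcal Z$ and vanishes there only at $g$. That functional is a positive multiple of a point of $\cX$. So $g$ is exposed in our sense.

By Straszewicz's theorem \citep[Theorem~18.6]{rockafellar}, $\mathcal Z$ is the closure of the convex hull of its exposed points. That hull therefore contains the relative interior of $\mathcal Z$. This proves the first claim.

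Suppose $\mathcal Z$ had at most $d$ exposed points. Then $\cC$ would be generated by a basis, and $\RR_+\cX$ by the dual basis, so $\cX$ would be a simplex. Otherwise the exposed points are linearly dependent, and we take a minimal dependent subset. After positive rescaling, its relation reads $\sum_{i\in I}g_i=\sum_{j\in I'}g_j$, where $I$ and $I'$ partition the subset.

Evaluating at $x_0$ shows that $I$ and $I'$ are nonempty. By (F1), $|I|\ge2$. So one element of $I$ together with all of $I'$ is a proper subset, and is linearly independent. These are the required functions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}

\begin{proof}
For any $\nu\in\cL(\cJ)$, the vectors $\Sigma_h\nu_j=\EE[\phi\,\nu_j(\phi)]$ have nonnegative entries, with total at most $1$. Hence $\sum_j\|\nu_j\|_2\le1/\alpha$. So replacing $\hat\Sigma_h$ by $\Sigma_h$ changes the objective in \eqref{eq:proj} by at most $\zeta=\|\hat\Sigma_h-\Sigma_h\|/\alpha$.

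Put $e=\sum_j\|\hat p_j-\Sigma_h\mu_j\|_2$. Optimality of $\hat\mu$ and the triangle inequality give $\sum_j\|\Sigma_h(\hat\mu_j-\mu_j)\|_2\le2e+2\zeta$. Since $\|x\|_2\le1$ on $\cX$,
\[
\dist(\hat\mu,\mu)\le\tfrac12\sum_j\|\hat\mu_j-\mu_j\|_2\le(e+\zeta)/\alpha,
\]
which implies the stated bound. Next, $\EE\|\hat\Sigma_h-\Sigma_h\|_F^2\le1/n$. For empirical frequencies, $\EE e\le\sum_j\sqrt{\|\Sigma_h\mu_j\|_1/n}\le\sqrt{|\cJ|/n}$. Finally, use $\alpha\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}

\begin{proof}
Put $n_0=n/4$, $\lambda=100\log S$, $b=\lambda/n_0$ and $L=\lfloor\log S/(10d)\rfloor$. Use two disjoint subsamples whose sizes are independent $\mathrm{Poi}(n_0)$ variables. If the sizes sum to more than $n$, which has probability $o(1)$, output zero.

The estimator below has loss at most $6$, so events of probability $o(1)$ are negligible. We may therefore analyze independent counts $N_{s,i},N'_{s,i}\sim\mathrm{Poi}(n_0p_{s,i})$.

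Call $s$ \emph{light} if $\sum_iN'_{s,i}\le\lambda/2$, and \emph{heavy} otherwise. By Chernoff bounds, with probability at least $1-Se^{-\lambda/12}$, every light state has $\|p_s\|_1\le b$ and every heavy state has $\|p_s\|_1\ge b/4$. Condition on such an $N'$.

\medskip
\emph{Heavy states.} Set $\hat p_s=N_s/n_0$. Its expected error is at most $\sqrt{d\|p_s\|_1/n_0}\le2\|p_s\|_1\sqrt{d/\lambda}$. These errors sum to $o(1)$.

\medskip
\emph{Light states.} Let $B$ range over the light parts of the blocks, and $k$ over $\{0,\dots,L\}^d$. Define
\[
M_{B,k}(q)=\sum_{s\in B}\prod_i(q_{s,i}/b)^{k_i},\qquad
\hat M_{B,k}=\sum_{s\in B}\prod_i(N_{s,i})_{k_i}/\lambda^{k_i},
\]
where $(Y)_l$ is the falling factorial. For $Y\sim\mathrm{Poi}(a)$ with $a,l\le\lambda$, we have $\EE(Y)_l=a^l$ and
\[
\EE(Y)_l^2=\sum_{j=0}^l\binom lj^2j!\,a^{2l-j}\le a^l(a+l)^l\le(2\lambda^2)^l .
\]
So $\hat M_{B,k}$ has mean $M_{B,k}(p)$ and variance at most $2^{dL}S$.

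On the light states, choose $\hat p_s\in[0,b]^d$ of total mass at most $1$ to minimize $\sum_{B,k}|M_{B,k}(\hat p)-\hat M_{B,k}|$. Since $p$ is feasible,
\begin{equation}\label{eq:moments}
\EE\sum_{B,k}|M_{B,k}(\hat p)-M_{B,k}(p)|\le2m(L+1)^d2^{dL/2}\sqrt S .
\end{equation}

By Birkhoff's theorem and Kantorovich--Rubinstein duality, the cost of the best matching within $B$ equals $\sum_{s\in B}[F(\hat p_s)-F(p_s)]$ for some function $F$. Here $F$ is $1$-Lipschitz for $\|\cdot\|_1$ and $F(0)=0$. We approximate $F$ by a polynomial, with bounds that are uniform in $F$.

\medskip
\emph{Polynomial approximation.} The Jackson kernel is a probability density on $[-\pi,\pi]$ that is an even trigonometric polynomial of degree at most $L$ and has second moment $O(L^{-2})$ \citep[Chapter~7]{devore}. Let $Z_1,\dots,Z_d$ be independent with this density. For $q\in[0,b]^d$, write $q_i=b\sin^2(\vartheta_i/2)$ and set
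\[
P(q)=\EE\,F\Big(\big(b\sin^2\tfrac{\vartheta_i+Z_i}2\big)_{i\in[d]}\Big).
\]
This is an even trigonometric polynomial of degree at most $L$ in each $\vartheta_i$. Hence it is a polynomial of degree at most $L$ in each $q_i$. Since $|\sin^2\frac{\vartheta+z}2-\sin^2\frac\vartheta2|\le|z\sin\frac\vartheta2|+z^2/4$,
\[
|P(q)-F(q)|\le C\sum_i\big(\sqrt{bq_i}/L+b/L^2\big).
\]
Sum this over the light rows of $p$ and of $\hat p$. By Cauchy--Schwarz, the total is at most $2C(\sqrt{dSb}/L+dSb/L^2)$. Since $Sb/L^2=O(d^2/t)$, this is at most $C_d/\sqrt t$.

It remains to bound the sum over blocks of $\sum_{s\in B}[P(\hat p_s)-P(p_s)]$. Expand $P$ in products of Chebyshev polynomials $\mathrm{Ch}_{k_i}(1-2q_i/b)$. Since $|P|\le db$, each coefficient is at most $2^ddb$ in absolute value. The absolute coefficients of $z\mapsto\mathrm{Ch}_l(1-2z)$ sum to $\mathrm{Ch}_l(3)\le6^l$. So each coefficient of $P$ in the monomials of $q/b$ is at most $(L+1)^d2^ddb\,6^{dL}$ in absolute value.

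By \eqref{eq:moments}, the expectation of the remaining sum is at most
\[
2^{d+1}md\,(L+1)^{2d}(6\sqrt2)^{dL}\,b\sqrt S .
\]
This is $o(1)$, because $(6\sqrt2)^{dL}\le S^{1/4}$ and $b=O(\log^2S/S)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prior}}

\begin{proof}
Put $M=2|\cJ|/\delta\ge2$, $L=\lceil2\log_2N\rceil$ and $B=M+M^3L^2$.

\medskip
\emph{Two laws with matching moments.} Let $t_0<\dots<t_L$ be the extremal points of the Chebyshev polynomial $\mathrm{Ch}_L$, rescaled to $[M,B]$. Lagrange interpolation gives weights $w_l$ such that $P(1)=\sum_lw_lP(t_l)$ for every polynomial $P$ of degree at most $L$. The weights sum to $1$, and they alternate in sign because $1<t_0$. Taking $P$ to be the rescaled Chebyshev polynomial gives
\[
\sum_l|w_l|=\mathrm{Ch}_L\Big(1+\frac{2(M-1)}{B-M}\Big)
\le\cosh\Big(2L\sqrt{\frac M{B-M}}\Big)=\cosh\frac2M\le1+\frac2M .
\]
So the total negative weight $\omega=\sum_lw_l^-$ is at most $1/M$. The probability measures
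\[
\tilde\lambda_0=\frac{\delta_1+\sum_lw_l^-\delta_{t_l}}{1+\omega},\qquad
\tilde\lambda_1=\frac{\sum_lw_l^+\delta_{t_l}}{1+\omega},
\]
where $\delta_t$ is the point mass at $t$, have the same moments up to order $L$.

For $k\in\{0,1\}$, let $\lambda_k(dt)=\tilde\lambda_k(dt)/t$ on $[1,B]$, and put the remaining mass at $0$. These two laws have mean $1$ and the same moments up to order $L$. Moreover, $\lambda_0(\{1\})\ge1-1/M$ and $\lambda_1(\{0\})\ge1-1/M$.

\medskip
\emph{The priors.} Under $\Pi_k$, draw $U_{j,i}\sim\lambda_k$ independently, and let $p_j(i)\propto U_{j,i}$. If all $U_{j,i}$ vanish for some $j$, let that $p_j$ be uniform. Consider the averages over $i\in[N]$ of
\[
U_{j,i},\qquad\mathbf 1\{U_{j',i}=1\text{ for all }j'\},\qquad U_{j,i}\mathbf 1\{U_{j',i}=0\text{ for all }j'\ne j\}.
\]
Each average has variance at most $B/N$, which tends to zero. The first has mean $1$. The second under $\Pi_0$, and the third under $\Pi_1$, have mean at least $1-|\cJ|/M=1-\delta/2$. Chebyshev's inequality now gives (i) and (ii) for large $N$.

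\medskip
\emph{Indistinguishability.} Let $c=1/(64eM^3)$ and $a=2c/\log N$. Given $U$, draw independent counts $Y_{j,i}\sim\mathrm{Poi}(aU_{j,i})$. For a single count,
\[
\mathbb P(Y=y)=\sum_{l\ge0}\frac{(-1)^l\,\EE(aU)^{y+l}}{y!\,l!}.
\]
The terms with $y+l\le L$ agree under the two priors. For large $N$ we have $L\le4\log N$ and $B\le2M^3L^2$, so $2eaB\le L/2$. The $\ell_1$ distance between the two laws of $Y$ is thus at most
\[
\sum_{l>L}\frac{(2aB)^l}{l!}\le\sum_{l>L}\Big(\frac{2eaB}l\Big)^l\le2^{-L}\le N^{-2}.
\]
So the two laws of the whole table $(Y_{j,i})$ are within $|\cJ|/N$ in total variation.

Given $U$, listing the points counted in row $j$ in random order yields independent samples from $p_j$. Their number is Poisson with mean $a\sum_iU_{j,i}$, and it exceeds $cN/\log N$ with probability tending to one. The required samples can therefore be generated from the table, up to a total variation error of $o(1)$. This proves (iii).
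\end{proof}

\end{document}
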